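# A Short Proof of Optimal Probing for Sign Recovery in Cryptanalytic Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Lu and Ren (ePrint 2026/848) showed that one column of a pseudoinverse is the best direction in which to probe the sign of a neuron, provided that the downstream coefficients are Gaussian or the layer is wide. We give a shorter proof of this result, including both formulas for the success probability.

- First, a single picture, two equal arcs on a circle, yields both formulas and the monotonicity in the wide case. It replaces a half-Cauchy calculation and the differentiation of a bivariate normal distribution function.
- Second, one orthogonal projection identifies the best direction. It replaces a matrix square root and the Sherman–Morrison formula.

Our argument also removes a positive-definiteness assumption from the original proof, which fails whenever the target layer is no wider than the input.

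**Keywords:** Model Extraction, Sign Recovery, Neuron Wiggle, Signal-to-Interference Ratio

## 1 Introduction

Cryptanalytic extraction recovers the parameters of a neural network from its answers to chosen queries. The attack of Carlini et al. [4] leaves one unknown sign per neuron and, in general, finds these signs by exhaustive search. Canales-Martínez et al. [2] replaced the search with the Neuron Wiggle heuristic. It perturbs the input on both sides of a neuron's boundary and votes that the side with the larger response is the active one.

Zhang et al. [14] carried this test over to the wraparound boundaries of fixed-point inference and asked which perturbation is best. Their answer is the theorem announced in their abstract and stated as their Theorems 5–7. In two probabilistic models, the chance of a correct vote increases with a signal-to-interference ratio (SIR), and the SIR is largest at $A^\dagger e_j$. Here $A$ is the Jacobian of the target layer's pre-activations and $j$ is the target neuron.

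Ayma et al. [1, Appendix B] use the SIR analysis with a `float32` oracle. They note that the interference vanishes when row $j$ of $A$ lies outside the span of the other rows, a situation that Ito et al. [9] call perfect control. The only proof of the whole theorem that we know is the one in [14], and it has two sources of complexity.

**Challenge 1: Separate Probability Calculations.** The Gaussian model is treated through the half-Cauchy law. The wide model is treated afresh through the bivariate normal distribution function, which is then differentiated to establish monotonicity.

**Challenge 2: Inverting the Interference Matrix.** Let $A_{-j}$ be $A$ with row $j$ deleted. The SIR is maximized by whitening with $(A_{-j}^TA_{-j})^{1/2}$, and the maximizer is identified with $A^\dagger e_j$ by the Sherman–Morrison formula. These steps assume that $A_{-j}^TA_{-j}$ is positive definite. For the CIFAR-10 networks of [14], this matrix has order 3072 and rank at most 255.

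### 1.1 Our Contributions

**One Calculation for Both Models.** Both models lead to the event $|t+aX|>b|Y|$, where $X,Y$ are independent standard normal variables. On each circle about the origin, the event fails on the symmetric difference of two equal arcs. Increasing $t$ shortens the arcs without moving their centers (Theorem 1). Theorems 2 and 3 follow.

**Optimality in Every Rank.** We optimize over the response $Av$ instead of the direction $v$. The best response is the projection of $e_j$ onto the column space of $A$, namely $AA^\dagger e_j$ (Theorem 4). Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs.

| Step | Zhang et al. [14] | This paper |
|---|---|---|
| Gaussian formula | Half-Cauchy law | Two arcs |
| Monotonicity for wide layers | Derivative of the bivariate normal distribution function | The same two arcs |
| Passage to wide layers | Central limit theorem | Central limit theorem |
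| Best direction | Matrix square root, Cauchy–Schwarz, Sherman–Morrison | Cauchy–Schwarz |
| Rank assumption | $A_{-j}$ has full column rank | None |

**Origin of the Ideas.** The tools are classical, and our contribution is the shorter route through them.

- *The arcs.* The case $t=0$ is the orthant formula associated with Sheppard [12], and measuring angles to prove it is familiar from hyperplane rounding [8]. For general $t$, our formula is a polar form of Owen's identity [11] (see [10, Eq. (3.15)]). Craig [5] also computes Gaussian error probabilities in polar coordinates. We keep the difference-of-squares step and the central limit step of [14].
- *The projection.* The inequality in Theorem 4 is the variational characterization of leverage scores (see [7, Section 10.5]). Dividing by total power instead of interference power is standard in Capon beamforming [3]. In multiuser detection, the pseudoinverse receiver is known as the decorrelator [6].

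None of these results is assumed, apart from the central limit theorem.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Fix a wraparound point of neuron $j$ in a layer of width $d$. Let $W$ be the weight matrix of this layer, let $J$ be the Jacobian of the preceding layers at the point, and put $A=WJ$. We write $A_k$ for the $k$-th row of $A$ and $A^\dagger$ for the Moore–Penrose pseudoinverse, so that $AA^\dagger$ is the orthogonal projection onto the column space of $A$. We assume $A_j\ne0$, since otherwise no direction carries any signal.

**Definition 1.** *A probing direction is a vector $v$ with $Av\neq0$. In the worst-case configuration of [14], the derivatives of the output along $v$ on the active and inactive sides are*

$$y_v^+=g_j^+A_jv+\sum_{k\ne j}g_k^+A_kv,\qquad y_v^-=\alpha g_j^-A_jv+\sum_{k\ne j}g_k^-A_kv,$$

*where the $g_k^\pm$ are the downstream coefficients and $\alpha\in[0,1)$ is the inactive slope. The success probability is $p(v)=\Pr[|y_v^+|>|y_v^-|]$.*

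Vectors with $Av=0$ have $p(v)=0$, so nothing is lost by excluding them.

**Definition 2.** *The signal-to-interference ratio and the signal share of $v$ are*

$$\mathrm{SIR}(v)=\frac{(A_jv)^2}{\sum_{k\ne j}(A_kv)^2}\in[0,\infty],\qquad \kappa(v)=\frac{(A_jv)^2}{\|Av\|^2}=\frac{\mathrm{SIR}(v)}{1+\mathrm{SIR}(v)}.$$

Expressions at $\mathrm{SIR}=\infty$ are read as limits. Thus $\kappa$ is a strictly increasing function of the SIR. Multiplying $v$ by a nonzero scalar leaves $p$, $\mathrm{SIR}$ and $\kappa$ unchanged. We write $\Phi_2(\cdot,\cdot;\rho)$ for the standard bivariate normal distribution function with correlation $\rho$.

### 2.2 Adversarial Goal and Assumptions

The attacker chooses $v$ to maximize $p(v)$. We use the two models of [14], with $\sigma_+,\sigma_->0$.

- **Gaussian model.** All the coefficients are independent, and $g_k^\pm\sim\mathcal N(0,\sigma_\pm^2)$.
- **Wide model.** Here $\alpha=0$, and $g_j^+\neq0$ is a fixed number. The families $(g_k^+)_{k\ne j}$ and $(g_k^-)_{k\ne j}$ are independent of each other. Each is i.i.d. from a fixed law of mean zero, with finite variances $\sigma_+^2$ and $\sigma_-^2$ respectively. We let $d\to\infty$, so $A$ and $v$ depend on $d$.

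In the wide model, we call $v$ *stable* if it satisfies the stability condition of [14]:

$$\frac{\max_{k\ne j}(A_kv)^2}{\sum_{k\ne j}(A_kv)^2}\longrightarrow0 .$$

We read $0/0$ as $0$ here, so that interference-free directions are also covered.

**Fact 1 (Central limit theorem).** *Let $\xi_k$ be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Let the weights $c_k=c_k(d)$ satisfy $\sum_kc_k^2=1$ and $\max_k|c_k|\to0$. Then, for $X\sim\mathcal N(0,1)$,*

$$\sup_{I\text{ an interval}}\Big|\Pr\Big[\sum_kc_k\xi_k\in I\Big]-\Pr[\sigma X\in I]\Big|\longrightarrow0 .$$

This is Lindeberg's theorem [13, Proposition 2.27], together with the uniformity of convergence to a continuous distribution function [13, Lemma 2.11]. Lindeberg's condition holds because, for each $\epsilon>0$, the Lindeberg sum is at most $\mathbb E[\xi_1^2;\,|\xi_1|>\epsilon/\max_k|c_k|]\to0$.

## 3 Sign Recovery

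Subsection 3.1 expresses the success probability through the SIR, and Subsection 3.2 maximizes the SIR. The proofs are in Appendix A.

### 3.1 Success Probability

For independent standard normal variables $X,Y$, and for $a,b>0$ and $t\ge0$, put

$$\Psi(t;a,b)=\Pr\big[\,|t+aX|>b|Y|\,\big].$$

In the next theorem, the two arcs have centers $\pm\beta$ and half-length $\psi$.

**Theorem 1.** *Let $R=\sqrt{X^2+Y^2}$, $\Gamma=t/\sqrt{a^2+b^2}$, $\beta=\arctan(b/a)$ and $\psi=\arccos\min\{1,\Gamma/R\}$. Then, with $\rho=(a^2-b^2)/(a^2+b^2)$,*

$$\Psi(t;a,b)=\Phi_2(\Gamma,\Gamma;\rho)+\Phi_2(-\Gamma,-\Gamma;\rho)=1-\frac2\pi\,\mathbb E\min\{\beta,\psi\}.\tag{1}$$

*As $t$ runs from $0$ to $\infty$, this quantity increases strictly from $\frac2\pi\arctan(a/b)$ to $1$.*

In the Gaussian model, the target neuron changes the scales $a,b$, and $t=0$. In the wide model, it changes the shift $t$, and the scales are fixed. These two cases give Theorems 5 and 6 of [14].

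**Theorem 2.** *In the Gaussian model,*

$$p(v)=\frac2\pi\arctan\left(\frac{\sigma_+}{\sigma_-}\sqrt{\frac{\mathrm{SIR}(v)+1}{\alpha^2\,\mathrm{SIR}(v)+1}}\right),\tag{2}$$

*which is strictly increasing in $\mathrm{SIR}(v)$.*

**Theorem 3.** *In the wide model, every stable $v$ satisfies*

$$p(v)=\Phi_2(\Gamma,\Gamma;\rho)+\Phi_2(-\Gamma,-\Gamma;\rho)+o(1),\tag{3}$$

*where*

$$\Gamma=|g_j^+|\sqrt{\frac{\mathrm{SIR}(v)}{\sigma_+^2+\sigma_-^2}},\qquad\rho=\frac{\sigma_+^2-\sigma_-^2}{\sigma_+^2+\sigma_-^2}.$$

*The main term is strictly increasing in $\mathrm{SIR}(v)$.*

When the SIR is constant or convergent in $d$, (3) is the limit formula of [14]. Our statement allows the SIR to vary arbitrarily.

**Comparison with Critical Points.** Theorem 1 also covers the variant in [14, Theorem 9], where $g_k^+=g_k^-$ are i.i.d. centered Gaussians. Let $0<\mathrm{SIR}(v)<\infty$, and write $y_v^+=S+N$ and $y_v^-=\alpha S+N$ with $S=g_j^+A_jv$. Then

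$$(y_v^+)^2-(y_v^-)^2=(1-\alpha)\,S\,\big((1+\alpha)S+2N\big).$$

The vote succeeds if $S$ and $N$ have the same sign, and otherwise exactly when $(1+\alpha)|S|>2|N|$. The two signs are independent fair coins, independent of the magnitudes. Hence $p(v)=\frac12+\frac1\pi\arctan\big(\frac{1+\alpha}2\sqrt{\mathrm{SIR}(v)}\big)$.

### 3.2 Optimal Probing Direction

The share $\kappa(v)$ is the squared cosine of the angle between $Av$ and $e_j$. We therefore seek the line in the column space of $A$ that is closest to $e_j$. Put

$$v^*=A^\dagger e_j,\qquad h=(AA^\dagger)_{jj}.$$

The next statement contains Theorem 7 of [14].

**Theorem 4.** *For $A$ of any shape and rank, $v^*$ is a probing direction, and every probing direction $v$ satisfies*

$$\mathrm{SIR}(v)\le\mathrm{SIR}(v^*)=\frac h{1-h},\tag{4}$$

*with equality exactly when $Av$ and $Av^*$ are collinear.*

Combining Theorems 2–4 gives the main result.

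**Theorem 5.** *In the Gaussian model, $p(v^*)\ge p(v)$ for every probing direction $v$, strictly unless $Av$ and $Av^*$ are collinear. In the wide model, if $v^*$ and $v$ are stable, then $\liminf_{d\to\infty}\big(p(v^*)-p(v)\big)\ge0$, strictly if $\limsup\mathrm{SIR}(v)<\liminf\mathrm{SIR}(v^*)$.*

**Comparison with Neuron Wiggle.** Theorem 5 applies in particular to the Neuron Wiggle direction $J^\dagger W_j^T$. Suppose, for instance, that $J=I$ and $W$ has full row rank. Then $Av^*=e_j$, while Neuron Wiggle has response $(\langle W_k,W_j\rangle)_k$. In the Gaussian model, $v^*$ is therefore strictly better unless $W_j$ is orthogonal to every other row.

**An example for Theorem 5.** Consider an expansive first layer with rows $(1,0)$, $(0,1)$, $(1,1)$, and let $j=1$, $\alpha=0$ and $\sigma_+=\sigma_-$. Neuron Wiggle has response $(1,0,1)$ and SIR $1$, so (2) gives $p\approx0.608$. The direction $v^*=\frac13(2,-1)^T$ has response $\frac13(2,-1,1)$ and SIR $2$, so $p=2/3$.

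## 4 Conclusion and Remarks

The optimal-probing theorem of [14] follows from two arcs, one projection and the central limit theorem. The proof needs no rank condition, so it treats contractive and expansive networks together. It also describes all the maximizers of the SIR and shows that the maximum depends on $A$ only through the leverage score $h$. As in [14], the conclusions concern the two models of Subsection 2.2, and the comparison for wide layers is between stable directions. How closely trained networks follow these models remains an empirical question.

## References

1. Ayma, M., Vizár, D., Masinelli, G.: Cryptanalytic extraction of deeper quantized neural networks beyond float64. arXiv:2612.07540 (2026)
2. Canales-Martínez, I.A., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., Satpute, N., Shamir, A.: Polynomial time cryptanalytic extraction of neural network models. In: EUROCRYPT 2024, Part III. LNCS, vol. 14653, pp. 3–33. Springer (2024)
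3. Capon, J.: High-resolution frequency-wavenumber spectrum analysis. Proc. IEEE **57**(8), 1408–1418 (1969)
4. Carlini, N., Jagielski, M., Mironov, I.: Cryptanalytic extraction of neural network models. In: CRYPTO 2020, Part III. LNCS, vol. 12172, pp. 189–218. Springer (2020)
5. Craig, J.W.: A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In: MILCOM 1991, pp. 571–575. IEEE (1991)
6. Eldar, Y.C.: On geometric properties of the decorrelator. IEEE Commun. Lett. **6**(1), 16–18 (2002)
7. Epperly, E.N.W., Kressner, D., Nakatsukasa, Y.: Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157 (2026)
8. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**(6), 1115–1145 (1995)
9. Ito, A., Miura, T., Todo, Y.: End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941 (2026)
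10. Meyer, C.: The bivariate normal copula. arXiv:0912.2816 (2009)
11. Owen, D.B.: Tables for computing bivariate normal probabilities. Ann. Math. Stat. **27**(4), 1075–1090 (1956)
12. Sheppard, W.F.: On the application of the theory of error to cases of normal distribution and normal correlation. Philos. Trans. R. Soc. Lond. A **192**, 101–167 (1899)
13. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
14. Zhang, W., Zhang, B., Lu, T., Ren, K.: Cryptanalytic extraction of neural networks for privacy-preserving machine learning. Cryptology ePrint Archive, Paper 2026/848 (2026)

## A Proofs of Theorems

**Theorem 1.** *Identity (1) holds, and $\Psi(t;a,b)$ increases strictly in $t$ from $\frac2\pi\arctan(a/b)$ to $1$.*

*Proof.* Write $(a,b)=c(\cos\beta,\sin\beta)$ and $(-X,Y)=R(\cos\varphi,\sin\varphi)$. By rotation invariance, $\varphi$ is uniform on $(-\pi,\pi]$ and independent of $R$. The variables

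$$U=\frac{-aX+bY}{c}=R\cos(\varphi-\beta),\qquad V=\frac{-aX-bY}{c}=R\cos(\varphi+\beta)$$

form a standard bivariate normal pair with correlation $\rho$, and

$$(t+aX)^2-b^2Y^2=c^2(\Gamma-U)(\Gamma-V).$$

So $\Psi$ is the probability that $U$ and $V$ lie on the same side of $\Gamma$. This is the first equality in (1).

Given $R$, the events $U>\Gamma$ and $V>\Gamma$ are the arcs $|\varphi-\beta|<\psi$ and $|\varphi+\beta|<\psi$. Neither arc reaches $\pm\pi$, because $\beta<\pi/2$ and $\psi\le\pi/2$. They have length $2\psi$ and are offset by $2\beta$, so the set covered by exactly one of them has length $4\min\{\beta,\psi\}$. Dividing by $2\pi$ and averaging over $R$ gives the second equality.

At $t=0$ we have $\psi=\pi/2$, so $\Psi=1-2\beta/\pi=\frac2\pi\arctan(a/b)$. When $\Gamma$ grows to $\Gamma'>\Gamma$, the quantity $\min\{\beta,\psi\}$ never increases. It drops from a positive value to zero on the event $\Gamma<R<\Gamma'$, which has positive probability. Hence $\Psi$ is strictly increasing. Finally, $1-\Psi\le\Pr[R>\Gamma]\to0$. □

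**Theorem 2.** *In the Gaussian model, $p(v)$ is given by (2) and is strictly increasing in the SIR.*

*Proof.* Scale $v$ so that $\|Av\|=1$. Then $y_v^+$ and $y_v^-$ are independent centered Gaussians with standard deviations

$$a=\sigma_+,\qquad b=\sigma_-\sqrt{1-(1-\alpha^2)\kappa(v)}=\sigma_-\sqrt{\frac{\alpha^2\,\mathrm{SIR}(v)+1}{\mathrm{SIR}(v)+1}}.$$

Theorem 1 at $t=0$ gives $p(v)=\frac2\pi\arctan(a/b)$. If $b=0$, both sides equal $1$. Since $\alpha<1$, the value $b$ decreases strictly in $\kappa(v)$. □

**Theorem 3.** *In the wide model, (3) holds for stable $v$, and its main term is strictly increasing in the SIR.*

*Proof.* At widths where the interference is zero, $y_v^-=0\ne y_v^+$, so $p(v)$ and the main term both equal $1$. At the other widths, scale $v$ so that $\sum_{k\ne j}(A_kv)^2=1$ and $g_j^+A_jv\ge0$. The vote fails exactly when

$$|t+N^+|\le|N^-|,\qquad\text{where}\quad t=|g_j^+|\sqrt{\mathrm{SIR}(v)},\quad N^\pm=\sum_{k\ne j}g_k^\pm A_kv .$$

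The variables $N^+$ and $N^-$ are independent. With either one fixed, failure confines the other to an interval or to the complement of an interval. Take $X,Y$ independent of $N^\pm$, and replace first $N^+$ by $\sigma_+X$ and then $N^-$ by $\sigma_-Y$. By Fact 1, each replacement changes the probability by $o(1)$, uniformly in $t$. Thus $p(v)=\Psi(t;\sigma_+,\sigma_-)+o(1)$, and Theorem 1 gives both claims. □

**Theorem 4.** *The vector $v^*$ is a probing direction, and (4) holds, with equality exactly when $Av$ and $Av^*$ are collinear.*

*Proof.* The vector $q=Av^*=AA^\dagger e_j$ is the orthogonal projection of $e_j$ onto the column space of $A$. Hence $A_jv=\langle e_j,Av\rangle=\langle q,Av\rangle$ for all $v$. In particular $q\neq0$, because $A_j\ne0$. By Cauchy–Schwarz,

$$\kappa(v)=\frac{\langle q,Av\rangle^2}{\|Av\|^2}\le\|q\|^2=h,$$

with equality exactly when $Av$ is collinear with $q$. The claim follows from $\mathrm{SIR}=\kappa/(1-\kappa)$. □

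**Theorem 5.** *The direction $v^*$ is optimal in the Gaussian model and, when stable, asymptotically optimal among stable directions in the wide model, with strictness as stated in Subsection 3.2.*

*Proof.* The right side of (2) and the main term of (3) are strictly increasing functions of the SIR that do not depend on $d$. Theorem 4 therefore gives both inequalities and the Gaussian equality case. For strictness in the wide model, choose constants $s_1<s_2$ strictly between $\limsup\mathrm{SIR}(v)$ and $\liminf\mathrm{SIR}(v^*)$. Then $p(v^*)-p(v)$ is at least the increase of the main term from $s_1$ to $s_2$, minus $o(1)$. □
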